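# A proximal method with slowly vanishing logarithmic barrier: convergence of the whole ergodic sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal method with regularized logarithmic barrier for solvable complementarity problems with a maximal monotone operator defined around the cone, and we let the barrier weight decrease. Suppose that the regularization coefficients have a divergent sum and that the weight decays as an arbitrarily small negative power of their partial sums. We prove that the whole ergodic sequence converges to a solution, on the orthant, on the semidefinite cone and, weakly, on the positive cone of $L^2$ of a finite measure. The decay cannot be replaced by better averaging: on the orthant in dimension at least seven, with square summable coefficients and a weight bounded away from zero, no function of the past iterates and operator values converges to a solution for all problems. In these dimensions we obtain a necessary and sufficient condition for nonincreasing coefficients and log-convex weight schedules.

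## 1 Introduction

Let $X$ be a real Hilbert space, $K\subset X$ a self-dual closed convex cone and $T:X\to\mathcal P(X)$ a maximal monotone operator. The *nonlinear complementarity problem* NCP$(T)$ asks for $x\in K$ and $u\in T(x)\cap K$ with $\langle u,x\rangle=0$. We call $(x,u)$ a *solution pair* and denote by $S$ the set of such $x$. Our standing assumption is

**(A)** $T$ is maximal monotone, $K\subset\operatorname{int}D(T)$ and $S\neq\emptyset$.

The classical proximal point method applies resolvents of $T+N_K$, where $N_K$ is the normal cone operator, with coefficients $\lambda_k>0$. Its iterates converge weakly to a solution when $\sum\lambda_k^2=\infty$ (see [5]). Their $\lambda$-weighted averages do so as soon as $\sigma_k:=\lambda_1+\dots+\lambda_k\to\infty$ (see [11], [13]).

Interior variants replace the constraint by a barrier. For $K=\mathbb R^n_+$, the barrier of Attouch and Teboulle [1] leads to the iteration
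$$v^k\in T(y^k),\qquad \lambda_kv^k_j+\nu(y^k_j-y^{k-1}_j)+\mu\,(1-y^{k-1}_j/y^k_j)=0\quad(1\le j\le n).\tag{1}$$
Let $x^k,w^k$ be the $\lambda$-weighted averages of $y^k,v^k$. Assuming (A) and $\inf\lambda_k>0$, Gárciga Otero and Iusem [7, Theorem 4.6] proved that $\{(x^k,w^k)\}$ is bounded and that its cluster points are solution pairs. They conjectured that the whole *ergodic sequence* $\{x^k\}$ converges, and they proved convergence of the *proximal sequence* $\{y^k\}$ under the cut property. Earlier ergodic results for Bregman distances appear in [8]. Recently, Orabona [12] proved convergence of a related entropic method, optimistic multiplicative weights, for smooth convex-concave problems on simplices with a small constant step.

The classical proof of uniqueness of the ergodic limit uses the fact that a difference of two squared distances to $y$ is affine in $y$. With the barrier, the corresponding difference is affine in $\nu y+\mu\ln y$ instead. We deal with this obstacle by replacing $\mu$ with a nonincreasing sequence $\{\mu_k\}$, which may be constant. Under (A) and $\sigma_k\to\infty$ we prove the following.

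a) Cluster points are solution pairs for all such parameters, on the orthant, the semidefinite cone and the positive cone of $L^2$. If $\mu_k=\mu(1+\sigma_{k-1})^{-\gamma}$ with any $\gamma>0$, the whole ergodic sequence converges (weakly in $L^2$), with no further condition on $\{\lambda_k\}$. Any log-convex decay to zero suffices after an explicit change of the averaging weights (Theorem 4.3 and Corollary 4.4).

b) On $\mathbb R^n_+$ with $n\ge7$, if $\inf\mu_k>0$ and $\sum\lambda_k^2<\infty$, then no way of processing the history of the method converges to a solution for all problems (Theorem 5.3). This includes adaptive and discontinuous procedures.

c) On $\mathbb R^n_+$ with $\inf\mu_k>0$, the proximal sequence converges if $\inf\lambda_k>0$, or if $\{\lambda_k\}$ is nonincreasing and $\sum\lambda_k^2=\infty$ (Theorem 4.8). This covers the setting of the conjecture in [7], and completes the classification in Corollary 5.4.

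Items (a) and (b) are the main results. The basic inequality behind (a) comes from [1] and [7] (see also [2]), and its last step is the Opial–Passty argument [13]. Item (b) uses the Hamiltonian structure of conservative Lotka–Volterra systems [6], the bouncing ball mechanism [9] and the path stretching technique for topological horseshoes [10]. In (c) we control the distance to a nonoptimal cluster point through the coordinates that violate optimality, an idea also found in [12].

## 2 Preliminaries

We work in one of three settings:

- **(K1)** $X=\mathbb R^n$ and $K=\mathbb R^n_+$.
- **(K2)** $X$ is the space of symmetric $n\times n$ matrices with the trace inner product, and $K$ is the semidefinite cone.
- **(K3)** $X=L^2$ of a finite measure, and $K$ consists of the a.e. nonnegative functions.

Let $K_{++}$ be the set of positive vectors, positive definite matrices or a.e. positive functions, respectively, and let $\mathbf 1$ be the vector of ones, the identity matrix or the constant function one. For $x\in K$ and $y\in K_{++}$, the relative entropy $H(x,y)\in[0,\infty]$ is the sum, trace or integral of $x\ln x-x\ln y-x+y$.

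For $y,z\in K_{++}$, put $R(y,z)=z/y$ in (K1) and (K3), and
$$R(y,z)=\int_0^\infty(y+t\mathbf 1)^{-1}z\,(y+t\mathbf 1)^{-1}\,dt$$
in (K2). Finally, let $\varphi(r)=r-\ln r-1$. Scalar functions act on vectors componentwise.

**Lemma 2.1.** *Let $x\in K$, $y,z\in K_{++}$ and $r=R(y,z)\in X$. Then $r\in K$, $\langle r,y\rangle=\langle\mathbf 1,z\rangle$ and*
$$H(x,y)\le H(x,z)+\langle r-\mathbf 1,x-y\rangle .$$
*In (K1) the two sides differ by $\langle x,\varphi(r)\rangle$.*

*Proof.* In (K1) and (K3), use the pointwise identity
$$x\ln(z/y)+y-z=(r-1)(x-y)-x\varphi(r).$$
In (K2), $r\in K$ by the integral formula. The map $R(y,\cdot)$ is the derivative of the matrix logarithm at $y$. It is self-adjoint and $R(y,y)=\mathbf 1$, so $\langle r,y\rangle=\langle\mathbf 1,z\rangle$. Operator concavity of the logarithm [4, Chapter V] gives $\ln z-\ln y\preceq r-\mathbf 1$. Take the inner product with $x$ and add $\langle\mathbf 1,y-z\rangle$. ∎

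We recall some standard facts (see [3, Chapters 20, 21 and 25]).

**Proposition 2.2.**

*i) A monotone operator $A$ is maximal if and only if $A+\nu I$ is onto, for any given $\nu>0$. The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.*

*ii) A maximal monotone operator has closed graph, convex values and a convex set of zeroes. It is locally bounded in the interior of its domain.*

*iii) A monotone operator in $\mathbb R^n$ with bounded range has a maximal monotone extension with domain $\mathbb R^n$.*

Item (iii) follows from the Debrunner–Flor extension theorem applied to the inverse operator. By (A), $T+N_K$ is maximal monotone. Hence $S$ is closed and convex, and a point $\bar x\in K$ belongs to $S$ if and only if
$$\langle u,\bar x-x\rangle\le0\quad\text{for all }x\in K,\ u\in T(x).\tag{2}$$

We also use two facts on series. *Abel's inequality* says that if $c_1\ge\dots\ge c_k\ge0$, then $\sum_{\ell\le k}c_\ell a_\ell$ lies between $c_1$ times the smallest and $c_1$ times the largest partial sum of the $a_\ell$. *Kronecker's lemma* says that if $\tau_k\uparrow\infty$ and $\sum a_k/\tau_k$ converges, then $\tau_k^{-1}\sum_{\ell\le k}a_\ell\to0$.

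## 3 A proximal-like algorithm with variable barrier weight

The algorithm requires $\nu>0$ and positive sequences $\{\lambda_k\},\{\mu_k\},\{\alpha_k\}$. We assume throughout that $\{\mu_k\}$ and $\{\alpha_k/\lambda_k\}$ are nonincreasing and that $\tau_k:=\alpha_1+\dots+\alpha_k\to\infty$. In particular, $\sigma_k\to\infty$. We set $\sigma_0=0$.

**Algorithm VB.**

*Initialization:* Choose $y^0\in K_{++}$ with $\ln y^0\in X$.

*Step 1:* Find $y^k\in K_{++}$ and $v^k\in T(y^k)$ such that
$$\lambda_kv^k=\nu(y^{k-1}-y^k)+\mu_k(r^k-\mathbf 1),\qquad r^k=R(y^k,y^{k-1}).\tag{3}$$

*Step 2:* Set
$$x^k=\frac1{\tau_k}\sum_{\ell=1}^k\alpha_\ell y^\ell,\qquad w^k=\frac1{\tau_k}\sum_{\ell=1}^k\alpha_\ell v^\ell .$$

The method of [7] is the case (K1) with $\mu_k=\mu$ and $\alpha_k=\lambda_k$.

**Theorem 3.1.** *Under (A), Step 1 determines a unique pair $(y^k,v^k)$.*

*Proof.* Let $z=y^{k-1}$, and define $A(y)=\mathbf 1-R(y,z)$ for those $y\in K_{++}$ with $R(y,z)\in X$. We check that $A$ is maximal monotone.

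In (K2), $A$ is the gradient of the convex function $H(z,\cdot)$, which tends to $+\infty$ at the boundary of $K$. In (K1) and (K3), $A$ is monotone, and for $f\in X$ the equation $y+A(y)=f$ has the solution
$$y=\tfrac12\Big(f-1+\sqrt{(f-1)^2+4z}\Big)\in K_{++}.$$

Since $z\in D(A)\cap\operatorname{int}D(T)$, Proposition 2.2(i) shows that $\lambda_kT+\mu_kA+\nu I$ is onto. It is strongly monotone, so $y^k$ is unique, and (3) determines $v^k$. ∎

## 4 Convergence Analysis

For $x\in K$ define
$$E_k(x)=\frac\nu2\|x-y^k\|^2+\mu_{k+1}H(x,y^k).$$

**Proposition 4.1.** *If (3) holds for all $k$, then for every $x\in K$ the numbers $E_k(x)$ are finite and*
$$E_{k-1}(x)-E_k(x)\ge\lambda_k\langle v^k,y^k-x\rangle+\frac\nu2\|y^k-y^{k-1}\|^2+(\mu_k-\mu_{k+1})H(x,y^k).\tag{4}$$
*In (K1), adding $\mu_k\langle x,\varphi(r^k)\rangle$ to the right side gives an equality.*

*Proof.* $E_0(x)$ is finite by the choice of $y^0$. Take the inner product of (3) with $y^k-x$, expand the quadratic term and apply Lemma 2.1. That lemma also gives finiteness, by induction. ∎

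We assume (A) in the rest of this section. For $x\in S$, all terms on the right of (4) are nonnegative, by (2). This gives the next result.

**Corollary 4.2.** *The sequence $\{y^k\}$ is bounded and $\sum\|y^k-y^{k-1}\|^2<\infty$. For $x\in S$, the sequence $\{E_k(x)\}$ is nonincreasing and*
$$\sum_k\lambda_k\langle v^k,y^k-x\rangle<\infty,\qquad\sum_k(\mu_k-\mu_{k+1})H(x,y^k)<\infty .\tag{5}$$
*In (K1) and (K2), $\{v^k\}$ and $\{w^k\}$ are bounded, by Proposition 2.2(ii).*

**Theorem 4.3.** *Assume (A), in any of the settings (K1)–(K3).*

*i) The sequence $\{x^k\}$ is bounded and its weak cluster points lie in $S$. Every weak limit of a subsequence of $\{(x^k,w^k)\}$ is a solution pair.*

*ii) If there is $\gamma>0$ such that*
$$\mu_k/\mu_{k+1}\ge1+\gamma\,\alpha_k/\tau_k\quad\text{for all large }k,\tag{6}$$
*then the whole sequence $\{x^k\}$ converges weakly to a point of $S$.*

*Proof.* Put $\beta_k=\tau_k^{-1}\sum_{\ell\le k}\alpha_\ell\langle v^\ell,y^\ell\rangle$. By (4) and Abel's inequality,
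$$\beta_k-\langle w^k,x\rangle\le\frac{\alpha_1E_0(x)}{\lambda_1\tau_k}\qquad(x\in K).\tag{7}$$
Averaging the monotonicity inequalities gives
$$\langle u,x^k-x\rangle\le\beta_k-\langle w^k,x\rangle\qquad(x\in D(T),\ u\in T(x)).\tag{8}$$
By (7) and (8), weak cluster points of the bounded sequence $\{x^k\}$ satisfy (2).

Let a subsequence of $\{(x^k,w^k)\}$ converge weakly to $(\bar x,\bar w)$. Along it, $\beta_k$ is bounded below by (8). Applying (7) to arbitrarily large multiples of $x\in K$ gives $\langle\bar w,x\rangle\ge0$, so $\bar w\in K$. Taking $x=0$ in (7) gives $\limsup\beta_k\le0$. Therefore (8) yields
$$\langle u-\bar w,x-\bar x\rangle\ge\langle\bar w,\bar x\rangle\ge0\qquad(x\in D(T),\ u\in T(x)).$$
By maximality, $\bar w\in T(\bar x)$. The choice $(x,u)=(\bar x,\bar w)$ now gives $\langle\bar w,\bar x\rangle=0$, proving (i).

For (ii), take $x\in S$. By (5) and (6),
$$\sum_k\frac{\alpha_k}{\tau_k}\,\mu_{k+1}H(x,y^k)<\infty .$$
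By Kronecker's lemma, $\tau_k^{-1}\sum_{\ell\le k}\alpha_\ell\mu_{\ell+1}H(x,y^\ell)\to0$. The weighted means of the convergent sequence $\{E_\ell(x)\}$ converge. Hence so does $\tau_k^{-1}\sum_{\ell\le k}\alpha_\ell\|x-y^\ell\|^2$.

Subtracting these expressions for two points $x,x'\in S$, we find that $\langle x-x',x^k\rangle$ converges. If $x$ and $x'$ are weak cluster points of $\{x^k\}$, then $\langle x-x',x\rangle=\langle x-x',x'\rangle$, so $x=x'$. ∎

We call $\{\mu_k\}$ a *log-convex schedule* if $\mu_k=m(\sigma_{k-1})$, where $m:\mathbb R_+\to\mathbb R_{++}$ is nonincreasing and $\ln m$ is convex. Constant sequences are included.

**Corollary 4.4.** *Assume (A) and $\sum\lambda_k=\infty$. Then $\{x^k\}$ converges weakly to a solution in each of these cases:*

*i) $\alpha_k=\lambda_k$ and $\mu_k=\mu(1+\sigma_{k-1})^{-\gamma}$, with $\mu,\gamma>0$;*

*ii) $\alpha_k=\lambda_k$ is nonincreasing and $\mu_k=\mu k^{-\gamma}$, with $\mu,\gamma>0$;*

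*iii) $\{\mu_k\}$ is a log-convex schedule tending to zero and $\alpha_k=\ln(\mu_k/\mu_{k+1})$.*

*Proof.* For $t\ge1$ we have $t^\gamma\ge1+\gamma(1-1/t)$. This gives (6), with constant $\gamma/2$, in case (i). It also does so in case (ii), where $\lambda_k/\sigma_k\le1/k$.

In case (iii), $\alpha_k/\lambda_k$ is the slope of the concave, unbounded function $-\ln m$ on $[\sigma_{k-1},\sigma_k]$. It is therefore positive and nonincreasing. Moreover, $\tau_k=\ln(\mu_1/\mu_{k+1})\to\infty$ and $\mu_k/\mu_{k+1}\ge1+\alpha_k$, so (6) holds. ∎

These choices allow $\sum\mu_k=\infty$ and $\mu_k/\lambda_k\to\infty$, as with $\lambda_k=1/k$ and $\mu_k=k^{-1/100}$. Thus the barrier need not become weak relative to the operator.

We turn to the proximal sequence.

**Theorem 4.5.** *Assume (A) in (K1) or (K2). If $\inf\lambda_k>0$ and $\mu_k\to0$, then $\{y^k\}$ converges to a solution.*

*Proof.* For $x\in K$, (3) and Lemma 2.1 give
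$$\lambda_k\langle v^k,y^k-x\rangle\le\nu\langle y^{k-1}-y^k,y^k-x\rangle+\mu_k\langle\mathbf 1,y^{k-1}-y^k+x\rangle\to0 .$$
By monotonicity and (2), all cluster points of $\{y^k\}$ lie in $S$.

Take $x^*$ in the relative interior of $S$. Since $\sum(\mu_k/\mu_{k+1}-1)=\infty$, (5) provides a subsequence along which $\mu_{k+1}H(x^*,y^k)\to0$ and $y^k\to\bar y\in S$. Write $x^*=t\bar y+(1-t)x'$ with $x'\in S$ and $0<t<1$. The quantity
$$tH(\bar y,y)+(1-t)H(x',y)-H(x^*,y)$$
does not depend on $y$. Hence $E_k(\bar y)\to0$ along the subsequence. As $\{E_k(\bar y)\}$ is nonincreasing, $y^k\to\bar y$. ∎

For the rest of the section we consider (K1) with $\inf\mu_k>0$. Let $B$ be the set of indices $j$ such that $x_j>0$ for some $x\in S$, and let $N$ be its complement. Put
$$V^k=\sum_{\ell\le k}\lambda_\ell v^\ell,\qquad Y^k=\sum_{\ell\le k}\lambda_\ell y^\ell,\qquad M_i^k=1+\max_{0\le\ell\le k}V_i^\ell\ge1 .$$
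By Theorem 4.3(i), $\operatorname{dist}(Y^k/\sigma_k,S)\to0$. In particular, $Y_i^k=o(\sigma_k)$ for $i\in N$.

By convexity, some $x^*\in S$ has $x^*_B>0$. Proposition 4.1 at $x^*$ shows that, for $j\in B$, we have $\inf_ky_j^k>0$ and $\sum_k\mu_k\varphi(r_j^k)<\infty$. By (3),
$$V_j^k=\nu(y_j^0-y_j^k)+\sum_{\ell\le k}\mu_\ell\varphi(r_j^\ell)+\sum_{\ell\le k}\mu_\ell(\ln y_j^{\ell-1}-\ln y_j^\ell).$$
Applying Abel's inequality to the last sum, we conclude that
$$\{V_j^k\}\text{ is bounded for }j\in B,\text{ and bounded below for }j\in N.\tag{9}$$

**Lemma 4.6.** *If $i\in N$ and $Y_i^k\to\infty$, then $M_i^kY_i^k=o(\sigma_k)$.*

*Proof.* Let $p^k$ be the projection of $Y^k/\sigma_k$ onto $S$. The functions $x\mapsto\sum_{\ell>m}\lambda_\ell\langle v^\ell,y^\ell-x\rangle$ are affine on $S$ and tend pointwise to zero, by (5). They therefore do so uniformly on bounded subsets of $S$. Let $\delta_m$ be the supremum of the $m$-th function over $\{p^k\}$, so that $\delta_m\to0$.

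Fix $m$ and put $Z^\ell=Y^\ell-Y^m-(\sigma_\ell-\sigma_m)p^\ell$. Then $\max_{m<\ell\le k}\|Z^\ell\|=o(\sigma_k)$. Let $m<\ell\le k$. Monotonicity gives
$$\langle v^a,y^b-p^k\rangle+\langle v^b,y^a-p^k\rangle\le\langle v^a,y^a-p^k\rangle+\langle v^b,y^b-p^k\rangle .$$
Multiply by $\lambda_a\lambda_b$ and sum over $m<a\le\ell$ and $m<b\le k$, to get
$$\langle V^\ell-V^m,Z^k\rangle+\big\langle V^k-V^m,\,Z^\ell+(\sigma_\ell-\sigma_m)(p^\ell-p^k)\big\rangle\le2\sigma_k\delta_m .$$
The number $\langle V^k-V^m,p^\ell-p^k\rangle$ is a difference of two sums lying in $[0,\delta_m]$. Hence
$$\langle V^\ell-V^m,Z^k\rangle+\langle V^k-V^m,Z^\ell\rangle\le3\sigma_k\delta_m .$$

Each of the $2n$ coordinate products on the left is at least $-o(\sigma_k)$, uniformly in $\ell$. This follows from (9), because $Z_j^\ell=Y_j^\ell-Y_j^m\ge0$ for $j\in N$. Consequently
$$(V_i^\ell-V_i^m)(Y_i^k-Y_i^m)\le3\sigma_k\delta_m+o(\sigma_k).$$
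Since $Y_i^k=o(\sigma_k)$ and $Y_i^k\to\infty$, we obtain $\limsup_k M_i^kY_i^k/\sigma_k\le3\delta_m$. Let $m\to\infty$. ∎

The *density* of $I\subset\mathbb N$ is the limit of $\sigma_k^{-1}\sum_{\ell\in I,\,\ell\le k}\lambda_\ell$, when it exists. We call $\bar y\ge0$ a *rest point* if $\bar y_N=0$ and $u_B=0$ for some $u\in T(\bar y)$.

**Lemma 4.7.** *Every rest point $\bar y\notin S$ has an open neighborhood $U$ such that $\{k:y^k\in U\}$ has density zero.*

*Proof.* Call $F\subset N$ *good* if some $u^F\in T(\bar y)$ vanishes on $B$ and is nonnegative on $F$, and *bad* otherwise. The empty set is good, and $N$ is bad.

For bad $F$, separate the compact convex set $T(\bar y)$ from the cone $\{u:u_B=0,\ u_F\ge0\}$. This gives a vector $d^F$, nonnegative on $F$ and zero on $N\setminus F$, with $\langle d^F,\cdot\rangle\le-2$ on $T(\bar y)$. By Proposition 2.2(ii), there is $\rho>0$ such that
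$$\langle d^F,v^k\rangle\le-1\quad\text{for all bad }F,\text{ whenever }\|y^k-\bar y\|\le2\rho.\tag{10}$$
Put $\theta=\nu\rho^2/4$. Let $U$ be an open ball around $\bar y$, of radius at most $\rho$, so small that $y^k\in U$ implies $E_k(\bar y)<\theta$. Fix $c>0$ with $nc\|u^F\|\le\theta$ for all good $F$.

By (9), $\langle d^N,V^k\rangle$ is bounded below. So, by (10), $\{y^k\}$ cannot remain forever within distance $2\rho$ of $\bar y$. Discard finitely many indices so that $\|y^k-y^{k-1}\|\le\rho$. The visits to $U$ are then covered by successive disjoint *passages* $\{a,\dots,b\}$, where $y^a\in U$ and $b$ is the first later index with $\|y^b-\bar y\|>\rho$. Inequality (10) holds throughout each passage.

Associate with a passage the set $F=\{i\in N:Y_i^b-Y_i^a\ge c\}$. If $F$ were good, then (4), monotonicity and $\langle u^F,\bar y\rangle=0$ would give
$$\theta<E_b(\bar y)-E_a(\bar y)\le-\langle u^F,Y^b-Y^a\rangle\le nc\|u^F\|\le\theta .$$
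So $F$ is bad, and in particular nonempty. By (10) and (9),
$$\sigma_b-\sigma_{a-1}\le\langle d^F,V^{a-1}-V^b\rangle\le C\sum_{i\in F}M_i^a,$$
with $C$ independent of the passage.

An index $i$ with $\{Y_i^k\}$ bounded belongs to $F$ for only finitely many passages. Any other $i$ belongs to $F$ for at most $1+Y_i^k/c$ of the passages starting at or before $k$. The sum of $\sigma_b-\sigma_{a-1}$ over all passages starting at or before $k$ is thus at most
$$O(1)+C\sum_{i\in N:\ Y_i\to\infty}M_i^k\,(1+Y_i^k/c),$$
which is $o(\sigma_k)$ by Lemma 4.6. ∎

**Theorem 4.8.** *Assume (A) in (K1), with $\inf\mu_k>0$. Suppose that $\inf\lambda_k>0$, or that $\{\lambda_k\}$ is nonincreasing and $\sum\lambda_k^2=\infty$. Then $\{y^k\}$ and $\{x^k\}$ converge to the same solution.*

*Proof.* If $\{y^k\}$ has a cluster point $\bar y\in S$, then $E_k(\bar y)$ decreases to zero and we are done. Suppose that it has none.

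The cluster points that are rest points form a compact set. Cover it with finitely many neighborhoods from Lemma 4.7, and let $O$ be their union. Since the graph of $T$ is closed, there is $\varepsilon>0$ such that $\|y_N^k\|+\|v_B^k\|\ge2\varepsilon$ for all large $k$ with $y^k\notin O$.

Since $Y_N^k=o(\sigma_k)$, it follows that $I=\{k:\|v_B^k\|\ge\varepsilon\}$ has density one. By (3), $\lambda_k\|v_B^k\|\le C\|y^k-y^{k-1}\|$, so $\sum_{k\in I}\lambda_k^2<\infty$. This is impossible if $\inf\lambda_k>0$.

In the other case, the partial sums of $\lambda_k(1_I(k)-\frac12)$ are bounded below. By Abel's inequality, so are those of $\lambda_k^2(1_I(k)-\frac12)$. This forces $\sum\lambda_k^2<\infty$, a contradiction. ∎

## 5 Sharpness of the assumptions

We work in (K1), with the parameters $\nu,\{\lambda_k\},\{\mu_k\}$ fixed.

**Definition 5.1.** A *rule* is a sequence of arbitrary maps
$$(y^0,y^1,v^1,\dots,y^k,v^k)\mapsto\hat x^k\in\mathbb R^n .$$
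It is *convergent* if $\{\hat x^k\}$ converges to a solution for every $T$ satisfying (A) and every $y^0\in\mathbb R^n_{++}$.

We first study a mechanical model: a ball under weak gravity, bouncing on an oscillating elastic floor. For $0<\varepsilon\le1/2$ and $z=(q,p,Q,P)$, put
$$F=(\varepsilon Q-q)_+,\qquad W(z)=\tfrac12(p^2+Q^2+P^2+F^2)+\varepsilon^2q,\qquad\zeta=Q+iP,\qquad A=|\zeta| .$$
With $J(a_1,a_2,a_3,a_4)=(a_2,-a_1,a_4,-a_3)$, the vector field
$$f(z)=J\nabla W(z)=(p,\ F-\varepsilon^2,\ P,\ -Q-\varepsilon F)$$
is globally Lipschitz and conserves $W$. From $q\ge\varepsilon Q-F$ we see that $\{W\le13\}$ is compact and that $|p|,|Q|,|P|,F\le6$ on it.

**Lemma 5.2.** *There exist $\varepsilon,\eta>0$ and a continuous path $z_0:[0,1]\to\{W=25/2\}$ with the following property. Let $z:[0,1]\times\mathbb R_+\to\mathbb R^4$ be continuous and piecewise $C^1$ in $t$, with*
$$z(s,0)=z_0(s),\qquad\|\partial_tz-f(z)\|\le\eta,\qquad|W(z)-25/2|\le\eta .$$
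*Then there are nonempty sets $\Gamma_1,\Gamma_2\subset[0,1]$, each contained in the closure of the other, such that for $c\in\{1,2\}$ and $s\in\Gamma_c$ we have $|A(z(s,t))-c|\le1/100$ for all large $t$.*

*Proof.* We take $\varepsilon$ small. The constants in $O(\cdot)$ are absolute. Let
$$\mathcal L=\{z:\ 12\le q\le16,\ p>0,\ \tfrac12\le A\le3,\ P\ge-\tfrac14,\ |W-\tfrac{25}2|\le\varepsilon^2\}.$$
On $\mathcal L$ we have $F=0$, and $\arg\zeta$ has a continuous determination in $(-\pi/2,3\pi/2)$. Define on $\mathcal L$
$$u=\sqrt{p^2+2\varepsilon^2q},\qquad\Delta=(p+u)/\varepsilon^2,\qquad\theta=\arg\zeta-\Delta .$$
These are the speed, the time and the phase of $\zeta$ at which free fall reaches $q=0$. Since $u^2=2W-A^2$,
$$u=\sqrt{25-A^2}+O(\varepsilon^2),\qquad\Delta=2\varepsilon^{-2}\sqrt{25-A^2}+O(1).\tag{11}$$

*One bounce.* Consider the solution of $\dot z=f(z)$ starting in $\mathcal L$. The free fall parabola stays above $3$ on $[0,\Delta-1]$, so $F=0$ there. For $-1\le t\le2\pi$, Gronwall's inequality shows that $z(\Delta+t)$ is within $O(\varepsilon)$ of the following solution of the system with $\varepsilon=0$:
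$$\zeta=Ae^{i(\theta-t)},\qquad p=\dot q,\qquad q=\begin{cases}-ut,&t\le0,\\-u\sin t,&0\le t\le\pi,\\u(t-\pi),&t\ge\pi.\end{cases}$$
We have $\frac d{dt}(A^2/2)=-\varepsilon FP$ and $\int_0^\pi\sin t\,\sin(\theta-t)\,dt=-\frac\pi2\cos\theta$. Hence the state at time $\Delta+2\pi$ satisfies
$$\begin{gathered}A'=A+\tfrac\pi2\varepsilon u\cos\theta+O(\varepsilon^2),\qquad P'=A\sin\theta+O(\varepsilon),\\ q'=\pi u+O(\varepsilon),\qquad p'=u+O(\varepsilon),\end{gathered}\tag{12}$$
and $A$ varies by $O(\varepsilon)$ on $[0,\Delta+2\pi]$.

Choose $\eta\le\varepsilon^2$ so small that functions with $\|\dot z-f(z)\|\le\eta$ stay within $\varepsilon^2$ of the exact solution for times up to $12\varepsilon^{-2}$. These estimates then hold for such functions too.

*Stretching.* Define $z_0(s)\in\mathcal L$ by $q=14$, $P=0$, $Q=1+(2s-1)\varepsilon$, $p>0$ and $W=25/2$.

Consider a compact interval $I\subset[0,1]$, a continuous function $t:I\to\mathbb R_+$ and a level $a\in[1,2]$. Call $(I,t,a)$ *admissible* if the points $z(s,t(s))$, $s\in I$, lie in $\mathcal L$ and their values of $A$ fill exactly $[a-\varepsilon,a+\varepsilon]$. The triple $([0,1],0,1)$ is admissible.

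Given an admissible triple and $a'\in[1,2]$ with $|a'-a|\le\varepsilon$, we construct a successor. By (11), the range of $\theta(z(s,t(s)))$ has length at least $0.4/\varepsilon-O(1)>5\pi$. It thus contains two disjoint intervals of the form $[2\pi j,2\pi j+\pi]$. Each is the exact image of a compact subinterval of $I$. Keep the shorter subinterval, and put $t'=t+\Delta+2\pi$ on it.

By (12) and $u\ge4-O(\varepsilon^2)$, the amplitude at time $t'$ takes a value at least $a+5\varepsilon$ and a value at most $a-5\varepsilon$. So it maps some compact subinterval $I'$ exactly onto $[a'-\varepsilon,a'+\varepsilon]$. Since $\sin\theta\ge0$ on $I'$, (12) shows that $(I',t',a')$ is admissible. Moreover, $|I'|\le|I|/2$, and $A=a+O(\varepsilon)$ between the times $t(s)$ and $t'(s)$.

Every infinite chain of successors starting from $([0,1],0,1)$ determines one point of $[0,1]$. Let $\Gamma_c$ consist of the points whose chain has level $c$ from some stage on. Any finite chain can be continued so as to end at either level. Hence both sets are nonempty and each lies in the closure of the other. For small $\varepsilon$ the bound on $A$ follows. ∎

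**Theorem 5.3.** *Let $n\ge7$, $\inf\mu_k>0$, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then no rule is convergent.*

*Proof.* It suffices to treat $n=7$, since we can append components $T_j(y)=y_j-1$ started at $1$. For $\varrho>0$, the substitution $y=\varrho y'$, $T(y)=\nu\varrho T'(y')$ changes the parameters $(\nu,\mu_k)$ into $(1,\mu_k/(\nu\varrho))$. We may therefore assume that $\nu=1$ and that $\mu:=\lim\mu_k$ is a positive number of our choice.

*Step 1: a family of trajectories.* Take $\varepsilon,\eta,z_0$ from Lemma 5.2. For small $\omega>0$, define
$$\Xi(z)=(\varepsilon Q-q,\ p+7,\ Q+7,\ P+7,\ \omega Q,\ \omega P),$$
$$x^*=(\varepsilon^2,\ 7,\ 7-\varepsilon^3-\omega,\ 7-\omega,\ 1,\ 1)\in\mathbb R^6_{++}.$$
Let $G$ be the linear part of $\Xi$, and let $M=-GJG^{\top}$, a skew-symmetric matrix. Put $\Phi_0(\xi)=\frac12\|\xi_+\|^2-\langle x^*,\xi\rangle$. Expanding, we get
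$$\Phi_0(\Xi(z))=W(z)+\tfrac12\omega^2(Q_+^2+P_+^2)+\text{const}\qquad(|p|,|Q|,|P|\le7).\tag{13}$$

Let $g(t)=t+\mu\ln t$, a bijection of $\mathbb R_{++}$ onto $\mathbb R$. For $y=g^{-1}(\xi)$, put
$$\Phi_\mu(\xi)=\tfrac12\|y\|^2+\mu\langle\mathbf 1,y\rangle-\langle x^*,\xi\rangle .$$
Up to a constant, this equals $\frac12\|x^*-y\|^2+\mu H(x^*,y)$. As $\mu\to0$, the increasing functions $g^{-1}$ converge pointwise, hence locally uniformly, to $t\mapsto t_+$. So $\Phi_\mu\to\Phi_0$ locally uniformly.

Write points of $\mathbb R^7$ as $(y,1+h)$. For $\kappa,\delta\in(0,1]$, let
$$T_0(y,1+h)=\kappa\big((M+\delta h^2I)(y-x^*),\ h\big).$$
Solve (3) for $T_0$, starting from $y^0(s)=g^{-1}(\Xi(z_0(s)))$ and $h_0=1$. The last equation reads
$$\kappa\lambda_kh_k=(h_{k-1}-h_k)\Big(1+\frac{\mu_k}{1+h_k}\Big).$$
Thus $\{h_k\}$ is independent of $s$, positive and strictly decreasing, with $\sum\kappa\lambda_kh_k\le1+\mu_1$. In particular $h_k\to0$.

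Given $h_k$, the other six equations form a step for a monotone affine operator vanishing at $x^*$, so they determine $y^k(s)$. By (4), all $y^k(s)$ lie in a compact convex set $\mathcal K\subset\mathbb R^6_{++}$ independent of $\kappa$ and $\delta$. Uniqueness and compactness make $y^k(s)$ continuous in $s$. Also, $\|y^k-y^{k-1}\|=O(\kappa\lambda_k)$.

Put $\xi^k=g(y^k)$, $z^0=z_0(s)$ and
$$z^k=z^{k-1}+\kappa\lambda_kJG^{\top}(y^k-x^*).$$
By (3), the increment of $\xi^k-\Xi(z^k)$ is
$$-\delta\kappa\lambda_kh_k^2(y^k-x^*)+\mu_k\varphi(r^k)+(\mu_k-\mu)(\ln y^{k-1}-\ln y^k).$$
By the equality in Proposition 4.1, $\Phi_\mu(\xi^{k-1})-\Phi_\mu(\xi^k)$ equals
$$\begin{aligned}&\delta\kappa\lambda_kh_k^2\|y^k-x^*\|^2+\tfrac12\|y^k-y^{k-1}\|^2+\mu_k\langle x^*,\varphi(r^k)\rangle\\&\qquad-(\mu_k-\mu)\big(H(x^*,y^{k-1})-H(x^*,y^k)\big).\end{aligned}$$
For any $m\ge1$, all partial sums of these two expressions are
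$$O\Big(\delta+\kappa^2\sum_k\lambda_k^2+\kappa\sigma_m+(\mu_m-\mu)\Big),$$
with a constant independent of $s,\kappa,\delta,m$. Here the terms containing $\mu_k-\mu$ are estimated directly for $k\le m$, and by Abel's inequality for $k>m$. Therefore $\xi^k-\Xi(z^k)$, $\Phi_\mu(\xi^k)-\Phi_\mu(\xi^0)$ and $z^k-z^{k-1}$ tend to zero as $\kappa,\delta\to0$, uniformly in $k$ and $s$.

Given a small $\eta'>0$, we can now choose first $\mu$, and then $\kappa$ and $\delta$, so that for all $k$ and $s$
$$\|z^k-z^{k-1}\|\le\eta',\quad\|y^k-\Xi(z^k)_+\|\le\eta',\quad|\Phi_0(\Xi(z^k))-\Phi_0(\Xi(z^0))|\le\eta'.\tag{14}$$
Indeed, if $W(z^{k-1})\le13$, then $z^k$ lies in a fixed compact set on which (13) holds. The uniform approximations give (14) at $k$, and (13) then gives $W(z^k)\le13$, closing the induction.

Interpolate linearly in time, with $z(s,\kappa\sigma_k)=z^k$. From (13), its gradient and (14),
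$$\partial_tz=f(z)+O(\eta'+\omega^2),\qquad W(z)=\tfrac{25}2+O(\eta'+\omega^2),$$
with absolute constants. Furthermore, the affine function
$$L(y)=\frac2\omega(y_5+y_6)-y_3-y_4+14$$
satisfies $L(y^k)=|Q^k|+|P^k|+O(\eta'/\omega)$, where $z^k=(q^k,p^k,Q^k,P^k)$.

Fix $\omega$ and then $\eta'$ sufficiently small. Since $A\le|Q|+|P|\le\sqrt2A$, Lemma 5.2 gives sets $\Gamma_1,\Gamma_2$ such that
$$L(y^k(s))\le1.5\ \text{ eventually, if }s\in\Gamma_1;\qquad L(y^k(s))\ge1.9\ \text{ eventually, if }s\in\Gamma_2.\tag{15}$$
We regard $L$ as a function on $\mathbb R^7$ that ignores the last coordinate.

Take $\rho>\max_{y\in\mathcal K}\|y-x^*\|$ and let
$$\mathcal B=\{(y,1+h):\|y-x^*\|\le\rho,\ |h|\le2\}.$$
We may require $\delta\rho^2<1$ in the choice of $\delta$. The quadratic form of the Jacobian of $T_0$ is
$$(a,b)\mapsto\kappa\big(\delta h^2\|a\|^2+2\delta hb\langle y-x^*,a\rangle+b^2\big).$$
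On $\mathcal B$ it is positive semidefinite, and it is positive definite where $h\ne0$.

*Step 2: defeating a rule.* Suppose that a convergent rule exists. We construct indices $0=k_0<k_1<\cdots$, parameters $s_j$ (in $\Gamma_1$ for even $j$, in $\Gamma_2$ for odd $j$) and maps
$$T_j=T_0+\sum_{i=1}^j\chi_i(h)\,(d_i,0)\quad\text{on }\mathcal B .$$
Here $\|d_i\|\le2^{-i}$, and $\chi_i:\mathbb R\to[0,1]$ is smooth, supported in $(h_{k_i+1},h_{k_i-1})$ and equal to $1$ at $h_{k_i}$. We maintain two properties:

- The quadratic form of the Jacobian of $T_j$ is positive definite where $h\neq0$. In particular, $T_j$ is monotone on $\mathcal B$.
- Equation (3) holds for $T_j$ along the spliced sequence that follows $(y^k(s_i),1+h_k)$ for $k_i\le k<k_{i+1}$, $i<j$, and follows $(y^k(s_j),1+h_k)$ for $k\ge k_j$.

Start with any $s_0\in\Gamma_1$, and suppose that stage $j$ is complete. By Proposition 2.2(iii), $T_j$ has a maximal monotone extension $\widetilde T_j$ with full domain. By continuity of $T_j$, the two agree in the interior of $\mathcal B$. Since $(x^*,1)$ is a zero, $\widetilde T_j$ satisfies (A).

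Let $C\subset\mathcal K\times[1,2]$ be the closed convex hull of the spliced sequence, and let $P_C$ be the projection onto it. By Theorem 4.3(i), $C$ contains a solution $\bar x$. It is a zero of $\widetilde T_j$, because it is strictly positive. The operator
$$T_j'=\widetilde T_j+I-P_C$$
therefore satisfies (A). By Theorem 3.1, it produces exactly the same history as $\widetilde T_j$.

Let $x'$ be any solution of NCP$(T'_j)$. For some $u\in\widetilde T_j(x')$,
$$0\ge\langle u+x'-P_Cx',x'-\bar x\rangle\ge\|x'-P_Cx'\|^2 .$$
Thus $x'\in C$. It follows that $T_j(x')=0$, so $h=0$ at $x'$.

If $j$ is even, (15) and $h_k>0$ provide a constant $c$ such that $L\le1.5+ch$ along the whole spliced sequence, and hence on $C$. So $L(x')\le1.5$. In the same way, $L(x')\ge1.9$ if $j$ is odd. Since the rule converges for $T'_j$, we can choose $k_{j+1}>k_j+1$ with
$$L(\hat x^{k_{j+1}-1})<1.6\ \ (j\text{ even}),\qquad L(\hat x^{k_{j+1}-1})>1.8\ \ (j\text{ odd}).\tag{16}$$

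Put $k=k_{j+1}$ and fix $\chi_{j+1}$. Take $s_{j+1}$ in the other one of the sets $\Gamma_1,\Gamma_2$. Define $d_{j+1}$ so that (3) holds for $T_{j+1}$ on the step from $(y^{k-1}(s_j),1+h_{k-1})$ to $(y^k(s_{j+1}),1+h_k)$.

By Lemma 5.2 we can take $s_{j+1}$ arbitrarily close to $s_j$, which makes $d_{j+1}$ arbitrarily small. On the support of $\chi_{j+1}$ in $\mathcal B$, the quadratic form of the Jacobian of $T_j$ is uniformly positive definite, so the first property persists. The second persists because $\chi_{j+1}(h_\ell)=0$ for $\ell\ne k$.

The maps $T_j$ converge uniformly on $\mathcal B$ to a continuous monotone map vanishing at $(x^*,1)$. Extend it by Proposition 2.2(iii). The resulting operator satisfies (A), and for every $j$ its history agrees with that of $T_j'$ up to the index $k_{j+1}-1$. By (16), $\{\hat x^k\}$ diverges for this operator, a contradiction. ∎

**Corollary 5.4.** *Let $K=\mathbb R^n_+$ with $n\ge7$. Let $\{\lambda_k\}$ be nonincreasing with $\sum\lambda_k=\infty$, and let $\{\mu_k\}$ be a log-convex schedule. The following statements are equivalent:*

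*i) $\sum\lambda_k^2=\infty$ or $\mu_k\to0$.*

*ii) For some averaging weights $\{\alpha_k\}$ independent of the problem, $\{x^k\}$ converges to a solution for every $T$ satisfying (A) and every starting point.*

*iii) There exists a convergent rule.*

*Proof.* If $\mu_k\to0$, then (ii) follows from Corollary 4.4(iii). If $\inf\mu_k>0$ and $\sum\lambda_k^2=\infty$, it follows from Theorem 4.8. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 5.3. ∎

**Remark 5.5.** Take $\lambda_k=k^{-a}$ with $0\le a\le1$, $\mu_k=\mu k^{-\gamma}$ with $\gamma\ge0$, and the averages $\alpha_k=\lambda_k$ of [7]. On $\mathbb R^n_+$ with $n\ge7$, the ergodic sequence converges to a solution for all problems satisfying (A) and all starting points exactly when $a\le1/2$ or $\gamma>0$.

**Remark 5.6.** We have not tried to minimize the dimension in Theorem 5.3. For a constant barrier weight in (K2) and (K3), we prove only the statement on cluster points, not convergence of the whole sequence. We also leave open whether Theorem 4.8 holds for every sequence with $\sum\lambda_k^2=\infty$.
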